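\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\textbf{A Short Analysis of Client Selection in Federated Learning with Heterogeneous Data and Delays}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), a server that selects fast clients shortens each round but may bias the model. Harshvardhan, Yu, Rosing and Mazumdar quantified this tradeoff for smooth P\L{} losses, both for a fixed set of clients and for clients sampled from a distribution. Their analysis uses a separate bias lemma for each scheme, an external theorem on biased SGD, and general-purpose solvers to minimize the resulting runtime bounds. In this paper, we give one self-contained proof for both schemes. We bound the progress of a round for every possible selection of clients, and then average two scalars. This requires no bias--variance decomposition and no independence among the clients of a round, and it improves the constants for sampling. A second averaging argument shows that the runtime bound is minimized by the $k$ fastest clients for some $k$, so a single scan replaces the solvers. The proofs take about a page in total.
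\end{abstract}

\section{Introduction}
\label{sec:intro}
Federated Learning (FL) trains one model on data spread over many \textit{clients}. In each round of FedAvg~\cite{fedavg}, the server selects some clients, waits for their local updates and averages them. A round lasts as long as its slowest client, while the number of rounds depends on how well the selected clients represent the others. A good selection has to account for both effects.

Harshvardhan, Yu, Rosing and Mazumdar~\cite{hyrm} make this precise through a pairwise measure of \textit{data heterogeneity}. Their main result has two parts, one for a fixed set of clients~\citep[Theorem~2]{hyrm} and one for client sampling~\citep[Theorem~5]{hyrm}. In both, FedAvg converges linearly up to an error floor, with explicit constants. Multiplying the number of rounds by the delay per round gives the objectives minimized by their algorithms, \texttt{DelayHetSubmodular} and \texttt{DelayHetSampling}.

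We show that a single short argument covers both parts. Its starting point is that any selection, once it has been made, lets the selected clients stand in for the whole population in certain proportions. These proportions give a bound on the progress of the round, regardless of how the clients were chosen.

\subsection{Main Contributions}
\textbf{One Proof for Both Schemes} We derive both parts of the main result of~\cite{hyrm}, restated as Theorem~\ref{thm:main}, from one deterministic inequality (Lemma~\ref{lem:round}). No convergence result is imported. For sampling, a single use of Jensen's inequality for scalars replaces the bias and variance computation, and the variance terms drop out of the constants.

\textbf{Runtime Minimization} We minimize both runtime objectives exactly in $\mathcal{O}(m^2)$ operations for $m$ clients (Theorem~\ref{thm:runtime}). Neither submodularity nor non-convex optimization is involved.

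\textbf{Scope} The printed theorems of~\cite{hyrm} need two corrections, concerning small step sizes and the sign of a denominator. Section~\ref{sec:examples} shows that the statements are false without them. Also, the descent step in our proof is classical. Restricted to a fixed set, our convergence argument consists of the same inequalities as~\citep[Lemma~1]{hyrm} and the noise-free case of~\cite{as}, and we claim no new idea for that case alone. What we remove is the rest: the separate analysis of sampling and the machinery for minimizing the runtime.

\section{Related Works}
\label{sec:related}
The closest work is~\cite{hyrm}, from which we take the model, the assumptions and the statements. The proof given there is the only earlier proof of these statements that we know.

\textbf{Descent with Inexact Gradients} Linear convergence of gradient descent under the P\L{} condition is due to Polyak~\cite{polyak}; see also~\cite{kns}. The descent inequality for an arbitrary direction, our Eq~\eqref{eq:descent}, appears in essence in~\cite{fs,page}. Ajalloeian and Stich~\citep[Theorem~6]{as} prove the result on biased SGD that~\cite{hyrm} invokes, under separate assumptions on bias and noise. Such assumptions are surveyed in~\cite{zoo}, including the bounds on total mean squared error that are used for compression. Deterministic errors with a relative and an absolute part are treated in~\cite{vtg}, with smaller step sizes and different constants.

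\textbf{Proxies and Transport Plans} Charging each data point or client to a selected proxy goes back to coreset selection~\cite{craig} and DivFL~\cite{divfl}. The plans we use are the fractional version of this, namely the couplings of optimal transport. They have been used to design aggregation weights~\cite{fedavot} and to select coresets~\cite{goracs}. The latter work also notes that the cheapest plan on a given set uses nearest proxies, a fact we use for Theorem~\ref{thm:runtime}. Client sampling is described by random aggregation weights in~\cite{fraboni}. A recent analysis of biased selection for non-convex losses~\cite{adcs} again separates selection bias from selection variance.

\textbf{Selecting the Fastest Clients} Adding clients in order of speed is a familiar rule~\cite{nishio,shi,flanp}. We observe that it is exactly optimal for the objective of~\cite{hyrm}, even against randomized schemes. We handle the ratio in that objective by the usual linearization from fractional programming~\cite{dinkelbach}.

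In summary, the individual tools are known. Our contribution is to show that they make most of the existing analysis unnecessary.

\section{Motivation}
\label{sec:motivation}
We first recall the steps of the existing argument.
\begin{itemize}
\item \textit{Fixed set:} The gradient error is bounded through proxies and passed to~\citep[Theorem~6]{as}. A case analysis on the delays is then used to argue that the runtime objective is submodular, so that a submodular minimization algorithm can be called.
\item \textit{Sampling:} The sampled gradient is centered at the gradient of an auxiliary loss $\sum_i p_if_i$, and its error is split into bias and variance. The variance is computed using independence, and both terms are converted back into pairwise differences. The proof in~\cite{as} must then be adapted, because its step size shrinks when the noise grows with the gradient. The runtime objective is non-convex and is handed to an interior point method.
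\end{itemize}

\paragraph{Key Insight} The heterogeneity assumption compares clients with clients, so it applies directly to the clients that were actually drawn. There is no reason to pass through their mean gradient. We obtain one inequality for the progress of a round and one for its delay, both valid for every outcome. Both are affine in the quantities that depend on the outcome, so randomness costs only an expectation sign.

\section{Problem Setting}
\label{sec:setting}
Client $i\in[m]=\{1,\dots,m\}$ has a differentiable loss $f_i:\R^d\to\R$ and a delay $\tau_i$, with $0<\tau_1\le\dots\le\tau_m$. The global loss $f=\frac1m\sum_j f_j$ has a minimizer $w^\star$, and we write $\Delta(w)=f(w)-f(w^\star)$. As in the theorems of~\cite{hyrm}, clients take one local step per round. Starting from a given $w_0$, FedAvg is then
\begin{equation}\label{eq:fedavg}
w_{r+1}=w_r-\eta\sum_{i=1}^m\alpha_i\nabla f_i(w_r),
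\end{equation}
where the coefficients $\alpha_i\ge0$ of round $r$ sum to $1$ and vanish on unselected clients.

\begin{assumption}[Pairwise Heterogeneity]\label{a:pair}
There are constants $B_{ij}=B_{ji}\ge0$ and $\Gamma_{ij}=\Gamma_{ji}\ge0$ with $\norm{\nabla f_i(w)-\nabla f_j(w)}\le B_{ij}\norm{\nabla f(w)}+\Gamma_{ij}$ for all $i,j\in[m]$ and $w\in\R^d$.
\end{assumption}

\begin{assumption}[Loss]\label{a:loss}
For some $L,\mu>0$, the gradient $\nabla f$ is $L$-Lipschitz and the P\L{} inequality $\norm{\nabla f(w)}^2\ge2\mu\Delta(w)$ holds for all $w\in\R^d$.
\end{assumption}

The two selection schemes of~\cite{hyrm} and their constants are as follows.

\textbf{Fixed set} Given a nonempty $S\subseteq[m]$, choose for each client $j$ a proxy $\beta_j\in S$ minimizing $B_{ij}$ over $i\in S$, with ties broken arbitrarily. Every round uses $\alpha_i=\frac1m|\{j:\beta_j=i\}|$. Let
\[
B_S=2\Big(\frac1m\sum_j B_{\beta_j,j}\Big)^2,\qquad
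\Gamma_S=2\Big(\frac1m\sum_j\Gamma_{\beta_j,j}\Big)^2 .
\]

\textbf{Sampling} Given a distribution $p$ on $[m]$, every round draws a fresh multiset $S\sim p^K$ of $K$ iid clients, and $\alpha_i$ is the fraction of draws equal to $i$. Let
\[
B_p=2\sum_{i,j}p_i\Big(\frac1m+\frac{p_j}{K}\Big)B_{ij}^2,\qquad
\Gamma_p=2\sum_{i,j}p_i\Big(\frac1m+\frac{p_j}{K}\Big)\Gamma_{ij}^2 .
\]

Each scheme comes with a bound on the overall heterogeneity.

\begin{assumption}\label{a:set}
$\frac1m\sum_jB_{ij}<1/\sqrt2$ for every $i\in[m]$.
\end{assumption}
\begin{assumption}\label{a:samp}
$\frac1m\sum_jB_{ij}^2<1/2$ for every $i\in[m]$.
\end{assumption}

We can now state the result to be proved.

\begin{theorem}[{\citep[Theorems~2 and~5]{hyrm}}]\label{thm:main}
Let Assumptions~\ref{a:pair} and~\ref{a:loss} hold, and let $0<\eta\le1/L$ and $\epsilon>0$. Run Eq~\eqref{eq:fedavg} in one of the following two ways.
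\begin{enumerate}
\item[(i)] With a fixed set $S$, under Assumption~\ref{a:set}. Put $(B,\Gamma)=(B_S,\Gamma_S)$.
\item[(ii)] With sampling from $p$, under Assumption~\ref{a:samp} and with $B_p<1$. Put $(B,\Gamma)=(B_p,\Gamma_p)$.
\end{enumerate}
If $R\ge\frac{1}{\eta\mu(1-B)}\log\frac{\Delta(w_0)}{\epsilon}$, then $\E[\Delta(w_R)]\le\epsilon+\frac{\Gamma}{\mu(1-B)}$. In case (i), $w_R$ is deterministic.
\end{theorem}

This differs from the printed statements in two places. First, \cite{hyrm} writes $L$ in place of $1/\eta$ in the number of rounds. The two agree at $\eta=1/L$, and the printed version fails for small $\eta$. Second, \cite{hyrm} regards $B_p<1$ as a consequence of Assumption~\ref{a:samp}, which it is not. Our proof also gives a guarantee under Assumption~\ref{a:samp} alone (Remark~\ref{rem:sampling}).

\section{Proposed Analysis}
\label{sec:analysis}
We describe a selection by recording how much of the weight $\frac1m$ of client $j$ is carried by client $i$. The proofs of Lemma~\ref{lem:round} and Theorems~\ref{thm:conv} and~\ref{thm:runtime} are in Appendix~\ref{sec:proofs}.

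\begin{definition}[Plan]\label{def:plan}
A plan is a nonnegative $m\times m$ matrix $\pi$ each of whose columns sums to $\frac1m$. Its coefficients are the row sums $\alpha_i=\sum_j\pi_{ij}$, and
\[
B_\pi=2\Big(\sum_{i,j}\pi_{ij}B_{ij}\Big)^2,\qquad
\Gamma_\pi=2\Big(\sum_{i,j}\pi_{ij}\Gamma_{ij}\Big)^2 .
\]
A scheme draws a fresh plan in each round from a fixed, finitely supported distribution, and uses its coefficients in Eq~\eqref{eq:fedavg}.
\end{definition}

The point of this definition is that the error of the aggregated gradient is exactly $\sum_{i,j}\pi_{ij}(\nabla f_i-\nabla f_j)$, an average of the differences controlled by Assumption~\ref{a:pair}.

\begin{lemma}[One Round]\label{lem:round}
Let Assumptions~\ref{a:pair} and~\ref{a:loss} hold and $0<\eta\le1/L$. For every plan $\pi$ and every $w$, the point $w^+=w-\eta\sum_i\alpha_i\nabla f_i(w)$ satisfies
\[
\Delta(w^+)\le\Delta(w)-\frac\eta2(1-B_\pi)\norm{\nabla f(w)}^2+\frac\eta2\Gamma_\pi .
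\]
\end{lemma}

The right side is affine in $B_\pi$ and $\Gamma_\pi$. Hence their means are all we need to know about a scheme.

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumptions~\ref{a:pair} and~\ref{a:loss} hold and $0<\eta\le1/L$. If a scheme has $\E[B_\pi]\le B<1$ and $\E[\Gamma_\pi]\le\Gamma$, then for all $R\ge0$,
\[
\E[\Delta(w_R)]\le e^{-\eta\mu(1-B)R}\,\Delta(w_0)+\frac{\Gamma}{2\mu(1-B)} .
\]
\end{theorem}

For $R$ as in Theorem~\ref{thm:main}, the first term is at most $\epsilon$. The second is half the floor allowed there, as it is in~\cite{as}. To prove Theorem~\ref{thm:main}, it remains to name a plan for each scheme.

\subsection{Fixed Set}
Put $\pi_{ij}=\frac1m$ if $i=\beta_j$, and $\pi_{ij}=0$ otherwise. This plan has the required coefficients, and $(B_\pi,\Gamma_\pi)=(B_S,\Gamma_S)$. For any $i\in S$, the choice of proxies and Assumption~\ref{a:set} give $B_S\le2(\frac1m\sum_jB_{ij})^2<1$. This proves Theorem~\ref{thm:main}(i).\qed

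\subsection{Sampling}
Put $\pi_{ij}=\alpha_i/m$. This plan has the required coefficients, and $\E[\pi_{ij}]=p_i/m$. Its entries sum to $1$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E[B_\pi]\le2\E\Big[\sum_{i,j}\pi_{ij}B_{ij}^2\Big]=\frac2m\sum_{i,j}p_iB_{ij}^2\triangleq B_p'\le B_p .
\end{equation}
In the same way, $\E[\Gamma_\pi]\le\frac2m\sum_{i,j}p_i\Gamma_{ij}^2\triangleq\Gamma_p'\le\Gamma_p$. This proves Theorem~\ref{thm:main}(ii).\qed

\begin{remark}[Smaller Constants]\label{rem:sampling}
Assumption~\ref{a:samp} says precisely that $B_p'<1$ for all $p$. Therefore Theorem~\ref{thm:main}(ii) holds with $(B_p',\Gamma_p')$ for every $p$ and $K$, even when $B_p\ge1$. Moreover, Eq~\eqref{eq:jensen} uses only $\E[\alpha_i]=p_i$, so the clients within a round may be arbitrarily dependent.
\end{remark}

\subsection{Computational Efficiency}
Up to a factor that does not depend on the selection, the number of rounds in Theorem~\ref{thm:main} times the expected delay of a round is
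\[
T(S)=\frac{\max_{i\in S}\tau_i}{1-B_S}\qquad\text{or}\qquad
T(p)=\frac{\E_{S\sim p^K}[\max_{i\in S}\tau_i]}{1-B_p},
\]
where $S$ ranges over nonempty sets and $p$ over distributions with $B_p<1$. These are the objectives of \texttt{DelayHetSubmodular} and \texttt{DelayHetSampling}. Once the server waits for client $k$, every faster client is free and can only improve the proxies. This determines the optimum.

\begin{theorem}[Runtime]\label{thm:runtime}
\begin{enumerate}
\item[(i)] Under Assumption~\ref{a:set}, let $T^\star=\min_{k\in[m]}T([k])$. Then $T(S)\ge T^\star$ for all $S$, and $T(p)\ge T^\star$ for all $p$ and $K$.
\item[(ii)] Under Assumption~\ref{a:samp}, and with $B_{ii}=0$ for all $i$, the minimum of $T(p)$ is attained at a distribution $e_i$ concentrated on one client $i$.
\end{enumerate}
\end{theorem}

The choice $B_{ii}=0$ is always valid in Assumption~\ref{a:pair}, and the algorithms of~\cite{hyrm} make it. Each problem thus has only $m$ candidates. Algorithm~\ref{alg:scan} evaluates all the $T([k])$ in $\mathcal{O}(m^2)$ operations, which is the time needed to read the constants $B_{ij}$. The values $T(e_i)=\tau_i/(1-\frac2m\sum_jB_{ij}^2)$ take the same time.

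\begin{algorithm}[t]
\begin{algorithmic}
\STATE $h_j\gets\infty$ for all $j\in[m]$
\FOR{$k=1$ to $m$}
\STATE $h_j\gets\min\{h_j,B_{kj}\}$ for all $j\in[m]$
\STATE $T_k\gets\tau_k\big/\big(1-2(\frac1m\sum_jh_j)^2\big)$
\ENDFOR
\STATE Return $S=[k]$ for a $k$ with the smallest $T_k$
\end{algorithmic}
\caption{\texttt{PrefixScan}}
\label{alg:scan}
\end{algorithm}

As in~\cite{hyrm}, optimality refers to these upper bounds on the runtime. They ignore the error floor, which also depends on the selection. In particular, part (ii) describes the objective $T(p)$ and is not a recommendation to train on a single client.

\section{Checking the Statements via Linear Regression}
\label{sec:examples}
This section justifies our departures from the printed claims of~\cite{hyrm}. It is not used in any proof. Take noiseless regression losses $f_i(w)=\frac12w^\intercal A_iw$ with $\frac1m\sum_iA_i=I$. Then $f(w)=\frac12\norm{w}^2$ and $\mu=L=1$, and Assumption~\ref{a:pair} holds with $B_{ij}=\norm{A_i-A_j}_2$ and $\Gamma_{ij}=0$.

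\begin{enumerate}
\item \textbf{The number of rounds must depend on $\eta$.} Let $m=d=1$, $w_0=1$, $\eta=\frac14$ and $\epsilon=\frac1{2e}$. With $L$ in place of $1/\eta$, either part of Theorem~\ref{thm:main} would allow $R=1$. However, $\Delta(w_1)=\frac9{32}>\epsilon$.

\item \textbf{Assumption~\ref{a:samp} does not give $B_p<1$.} Let $m=2$, $d=1$, $A_1=0.6$, $A_2=1.4$, $p=(\frac12,\frac12)$ and $K=1$. Then $\frac1m\sum_jB_{ij}^2=0.32$ for both clients, but $B_p=1.28$. For $w_0=\eta=1$ and $\epsilon=0.01$, the threshold on $R$ is negative, yet $\Delta(w_1)=0.08>\epsilon$ for either draw. Remark~\ref{rem:sampling} still applies, with $B_p'=0.64$.

\item \textbf{$T(S)$ need not be submodular.} Let $m=d=3$, $A_i=\frac23I+e_ie_i^\intercal$ and $\tau_i=1$. Then $B_{ij}=1$ for $i\ne j$, and Assumption~\ref{a:set} holds since $\frac23<\frac1{\sqrt2}$. Sets of size $1,2,3$ have $T=9,\frac97,1$ respectively. Hence
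\[
T(\{1,2\})+T(\{1,3\})=\tfrac{18}7<10=T(\{1\})+T(\{1,2,3\}),
\]
contrary to~\citep[Remark~2]{hyrm}. The conclusion drawn from that remark, that $T(S)$ can be minimized in polynomial time, is true by Theorem~\ref{thm:runtime}.
\end{enumerate}

\section{Conclusion}
The convergence theorems of~\cite{hyrm} for fixed and sampled clients follow from one inequality about a single realized round. A second such inequality reduces runtime minimization to a scan over the clients in order of delay. Like the original theorems, our analysis assumes one local step. Treating several local steps, and minimizing the runtime subject to a prescribed error floor, are natural next questions.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:round}}
Let $v=\nabla f(w)$. For any vector $g$, the Lipschitz bound on $\nabla f$ and then $L\eta\le1$ give
\begin{equation}\label{eq:descent}
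\begin{aligned}
\Delta(w-\eta g)-\Delta(w)&=-\int_0^\eta\ip{\nabla f(w-tg)}{g}\,dt\\
&\le-\eta\ip{v}{g}+\frac{L\eta^2}{2}\norm{g}^2
\le\frac\eta2\big(\norm{g-v}^2-\norm{v}^2\big).
\end{aligned}
\end{equation}
Take $g=\sum_i\alpha_i\nabla f_i(w)$. Row $i$ of $\pi$ sums to $\alpha_i$ and each column sums to $\frac1m$, so
\begin{align*}
\norm{g-v}^2&=\Big\lVert\sum_{i,j}\pi_{ij}\big(\nabla f_i(w)-\nabla f_j(w)\big)\Big\rVert^2\\
&\le\Big(\norm{v}\sum_{i,j}\pi_{ij}B_{ij}+\sum_{i,j}\pi_{ij}\Gamma_{ij}\Big)^2
\le B_\pi\norm{v}^2+\Gamma_\pi .
\end{align*}
The first inequality is the triangle inequality with Assumption~\ref{a:pair}, and the second is $(a+b)^2\le2a^2+2b^2$. Substituting into Eq~\eqref{eq:descent} proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:conv}}
Let $\rho=\eta\mu(1-B)$, $D=\frac{\Gamma}{2\mu(1-B)}$ and $F_r=\E[\Delta(w_r)]$. We may assume that $\Delta(w)>0$ for some $w$, as otherwise there is nothing to prove. Eq~\eqref{eq:descent} with $g=v$ and the P\L{} inequality give $0\le\Delta(w-\eta v)\le(1-\eta\mu)\Delta(w)$. Hence $\rho\le\eta\mu\le1$.

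The plan of round $r$ is independent of $w_r$, and all expectations are finite sums. Averaging Lemma~\ref{lem:round} and then applying the P\L{} inequality, we obtain
\[
F_{r+1}\le F_r-\frac\eta2(1-B)\E\big[\norm{\nabla f(w_r)}^2\big]+\frac\eta2\Gamma\le(1-\rho)F_r+\rho D .
\]
Thus $F_R-D\le(1-\rho)^R(F_0-D)\le e^{-\rho R}F_0$.\qed

\subsection{Proof of Theorem~\ref{thm:runtime}}
(i) Consider one round of either scheme, with plan $\pi$, and let $k$ be the largest selected index, so that the delay is $\tau_k$. The rows of $\pi$ beyond $k$ vanish, so $\sum_{i,j}\pi_{ij}B_{ij}\ge\frac1m\sum_j\min_{i\le k}B_{ij}$. That is, $B_\pi\ge B_{[k]}$, and therefore
\[
\tau_k\ge T^\star(1-B_{[k]})\ge T^\star(1-B_\pi).
\]
For a fixed set this reads $T(S)\ge T^\star$. For sampling, taking expectations and using Eq~\eqref{eq:jensen} gives $T(p)\ge T^\star$.

(ii) Since $B_{ii}=0$, we have $B_{e_i}=\frac2m\sum_jB_{ij}^2<1$ and $\sum_ip_iB_{e_i}=B_p'\le B_p$. Let $\lambda=\min_iT(e_i)$. A round lasts at least as long as the delay of its first draw, so
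\[
\E\Big[\max_{i\in S}\tau_i\Big]\ge\sum_ip_i\tau_i\ge\lambda\sum_ip_i(1-B_{e_i})\ge\lambda(1-B_p).
\]
Hence $T(p)\ge\lambda$ whenever $B_p<1$.\qed

\end{document}
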